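# Kriging Gaussian Hilbert data with data-dependent scalar weights: a gain of at most O(n) directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Menafoglio and Petris observed that, in dimension at most $n$, the Operatorial Kriging predictor from $n$ non-degenerate observations is a combination of these observations with scalar weights. Such weights depend on the data. We bound what they can achieve in any dimension. Consider a Gaussian field with constant mean in a separable Hilbert space, and weights that sum to one and are arbitrary functions of the differences between the observations. We prove that their mean squared error is at least the infimum over the linear predictors that use Operatorial Kriging on $\kappa(n-1)$ fixed directions and Trace-Kriging on all the others. The constant $\kappa$ is absolute, there is no multiplicative loss, and nothing is assumed on the covariance or on the sites. The order $n$ is optimal. The result follows from two lower bounds on the distance between a Gaussian vector and the span of $p$ others, with arbitrary means and correlations. They also give a least singular value bound for correlated Gaussian matrices that does not involve their norm.

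*Keywords:* Geostatistics, Operatorial Kriging, Trace-Kriging, small-ball probabilities, integral geometry

## 1. Introduction

Two kinds of linear predictors are in use for georeferenced data in a Hilbert space. Trace-Kriging gives one scalar weight to each observation, and requires a single real-valued variogram (Giraldo et al., 2011; Menafoglio et al., 2013). Cokriging applies an operator to each observation, and requires the whole cross-covariance structure (Nerini et al., 2010). The two approaches are compared on field data and simulations by Menafoglio et al. (2016).

Menafoglio and Petris (2016) place both within a theory of Operatorial Kriging. In their Subsection 6.2 they relate them through a geometric remark: $n$ non-degenerate observations in dimension $K\le n$ span the whole space, so scalar weights can reproduce the optimal predictor. This leads them to consider the best approximation of that predictor within the span of the data.

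We ask how good this approximation can be when $K>n$. The question concerns more than Trace-Kriging. Kernel smoothers, Trace-Kriging with an estimated variogram, and Cokriging of empirical principal component scores all return an element of the span. We show that, for every Gaussian field, the freedom to choose the weights after seeing the data is worth at most $O(n)$ directions of the space.

Section 2 formulates the problem and reviews related work. Section 3 collects the tools. Sections 4 and 5 prove the two lower bounds. Section 6 applies them to Kriging and examines their sharpness. Section 7 discusses their use and Section 8 concludes.

## 2. Prediction from the span of the data: state of the art and main contributions

Let $\{\mathcal X_s\}$ be a Gaussian field in a real separable Hilbert space $\mathcal H$, with unknown constant mean. It is observed at $s_1,\dots,s_n$, $n\ge2$, and is to be predicted at $s_0$. We call $Z_i=\mathcal X_{s_{i+1}}-\mathcal X_{s_1}$, $1\le i\le n-1$, the *contrasts*. A predictor is *equivariant* if it equals $\mathcal X_{s_1}$ plus a measurable function of the contrasts. Linear unbiased predictors are of this kind. The risk $\mathcal R(\hat{\mathcal X})=\mathbb E\|\mathcal X_{s_0}-\hat{\mathcal X}\|^2$ is minimized among equivariant predictors by

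$$\mathcal X^*=\mathcal X_{s_1}+\mathbb E[\mathcal X_{s_0}-\mathcal X_{s_1}\mid Z_1,\dots,Z_{n-1}].$$

This conditional expectation is a measurable linear transformation (Mandelbaum, 1984; Luschgy, 1996), so $\mathcal X^*$ is the Operatorial Ordinary Kriging predictor. Writing $\mathcal R^*$ for its risk, every equivariant predictor satisfies

$$\mathcal R(\hat{\mathcal X})=\mathcal R^*+\mathbb E\|\hat{\mathcal X}-\mathcal X^*\|^2.\tag{1}$$

Menafoglio and Petris (2016) deduce from their remark that Trace-Kriging and Cokriging coincide when $K\le n$. This needs a qualification, because the weights produced by the remark are random, whereas those of Trace-Kriging are not. For instance, let $K=n=2$ and $(s_0,s_1,s_2)=(0,1,2)$, and take two independent components with covariances $\rho_1^{|h|}$ and $\rho_2^{|h|}$, where $0<\rho_1<\rho_2<1$. The optimal weight of $s_2$ is $(1-\rho_k)/2$ in component $k$, so no fixed scalar weight is optimal for both. The remark is really about the following problem.

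**Problem 1 (Adaptive scalar Kriging).** *Find the smallest risk of an* adaptive scalar predictor $\sum_i\lambda_i\mathcal X_{s_i}$*, whose weights sum to one and are measurable functions of the contrasts. These functions may depend on the true covariance.*

We treat it as a case of a general question. Given jointly Gaussian vectors $Y,Z_1,\dots,Z_p$, how close can $Y$ be to the span of the $Z_i$?

The exact version has an algebraic answer. If $p+1$ linear operators take linearly dependent values at every vector, then a non-trivial fixed combination of them has rank at most $p$ (Brešar and Šemrl, 1999, improving Amitsur, 1965). That theorem gives no estimate when the dependence is only approximate.

Estimates are available in random matrix theory, mostly under independence assumptions (Sankar et al., 2006; Rudelson and Vershynin, 2009; Tikhomirov, 2020). The closest result known to us is that of Nie (2022), who bounds the least singular value of a square matrix with jointly Gaussian entries, under a small-ball condition and a bound on its norm. Bhaskara et al. (2024) treat matrices with polynomial entries by means of nets. Bounds that involve a norm are ill suited to Kriging, where nearby sites and decaying spectra make condition numbers arbitrarily large.

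Our bounds involve only the number $T_r$, the least variance of a *fixed* combination $Y-\sum_i\lambda_iZ_i$ once its first $r$ principal components are discarded. Let $\Delta$ be the distance from $Y$ to the span. Theorem 1 is a small-ball inequality for $\Delta$, valid from the algebraic threshold $r=p$ onwards. Theorem 5, our main result, states that

$$\mathbb E\Delta^2\ge T_{\kappa p}$$

for an absolute constant $\kappa$. Theorem 7 turns both into bounds for Problem 1. Proposition 8 shows that the span can be useless already in dimension $K=n+1$.

## 3. Gaussian vectors, volumes and zeros

For a Gaussian vector $\Gamma$ in $\mathcal H$, let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of its covariance operator, completed by zeros, and put $\tau_r(\Gamma)=\sum_{k>r}\mu_k$. Let $\mathcal Q_r$ be the set of orthogonal projections whose kernel has dimension at most $r$. Ky Fan's principle gives

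$$\tau_r(\Gamma)=\min_{Q\in\mathcal Q_r}\mathbb E\|Q(\Gamma-\mathbb E\Gamma)\|^2.\tag{2}$$

In Sections 4 and 5, $Y,Z_1,\dots,Z_p$, $p\ge1$, are arbitrary jointly Gaussian vectors in $\mathcal H$. They may be non-centred or degenerate. For $\lambda\in\mathbb R^p$ we write $Z\lambda=\sum_i\lambda_iZ_i$ and

$$G(\lambda)=Y-Z\lambda,\qquad \Delta=\min_\lambda\|G(\lambda)\|,\qquad T_r=\inf_\lambda\tau_r(G(\lambda)).$$

The minimum in $\Delta$ is taken separately for each realization, while the infimum in $T_r$ is over deterministic weights. We write $\operatorname{vol}(x_1,\dots,x_k)=\|x_1\wedge\dots\wedge x_k\|$, and $|S^N|$ for the area of the unit $N$-sphere. The letter $C$ denotes absolute constants that may change from line to line.

We use five standard facts.

**(F1)** A centred Gaussian vector satisfies $\mathbb E\|\Gamma\|\ge(\frac2\pi\mathbb E\|\Gamma\|^2)^{1/2}$. Indeed, by Cauchy–Schwarz, $(\sum\mu_k)^{1/2}(\sum\mu_k\xi_k^2)^{1/2}\ge\sum\mu_k|\xi_k|$.

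**(F2)** If $J$ is the norm of a Hilbert-space valued polynomial of degree at most $q$ in Gaussian variables, then $\|J\|_{L^2}\le3^q\|J\|_{L^1}$. This follows by Hölder's inequality from the hypercontractive bound $\|J\|_{L^4}\le3^{q/2}\|J\|_{L^2}$. The latter extends from scalar polynomials (Janson, 1997, Chapter 5) by Minkowski's inequality.

**(F3)** For independent standard normal $\xi_i$ and $s\ge1$, Bernstein's inequality (Vershynin, 2018, Chapter 2) gives
$$\Big\|\sum_i\gamma_i(\xi_i^2-1)\Big\|_{L^s}\le C\big(\sqrt s\,\|\gamma\|_2+s\|\gamma\|_\infty\big).$$

**(F4)** (Crofton's formula; Howard, 1993.) Let $f$ be a smooth map from an $N$-dimensional Riemannian manifold into the unit sphere of $\mathbb R^d$, $d>N$. If $\Pi$ is an $N\times d$ standard Gaussian matrix, then
$$\int\operatorname{Jac}f=\tfrac12|S^N|\;\mathbb E\,\#\{x:\Pi f(x)=0\}.$$
By parametric transversality, all these zeros are almost surely non-degenerate.

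**(F5)** (Bihomogeneous Bézout theorem; Morgan and Sommese, 1987.) Consider $k+p$ polynomial equations in $(t,\lambda)\in\mathbb C^k\times\mathbb C^p$, the $i$-th of degree at most $d_i$ in $t$ and $e_i$ in $\lambda$. The number of non-degenerate solutions is at most the coefficient of $a^kb^p$ in $\prod_i(d_ia+e_ib)$.

## 4. A small-ball inequality for the distance to the span

**Theorem 1.** *Let $Y,Z_1,\dots,Z_p$ be jointly Gaussian, let $j\ge1$ be an integer, and put $r=p+j-1$. If $T_r>0$, then for every $\varepsilon>0$*

$$\mathbb P(\Delta\le\varepsilon)\le\Big(7\,\frac{p+j}{j}\,\frac{\varepsilon}{\sqrt{T_r}}\Big)^j.\tag{3}$$

*In all cases,*

$$\mathbb E\Delta^2\ge\frac1{147}\Big(\frac j{p+j}\Big)^2\,T_r.\tag{4}$$

We move the random plane $G(\mathbb R^p)$ in a family indexed by a sphere $S^j$, without changing its law. If $T_r$ is large, every point of the plane moves quickly. The family has bounded degree, so it cannot return near the origin too often. Kane (2011) uses such a rotation along a circle, together with a count of zeros, to bound Gaussian surface areas. The passage between volumes and numbers of zeros is classical (e.g., Edelman and Kostlan, 1995).

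In this Section we put $N=p+j$ and

$$a_{p,j}=\int_{\mathbb R^p}\frac{dy}{(1+|y|^2)^{(N+1)/2}}=\pi^{p/2}\,\frac{\Gamma(\frac{j+1}2)}{\Gamma(\frac{N+1}2)}=\frac{|S^N|}{|S^j|}.$$

*A deterministic volume bound.*

**Lemma 2.** *Let $g:\mathbb R^{j+1}\times\mathbb R^p\to\mathcal H$ be affine in each of its two arguments, and let $\operatorname{Jac}g$ be the Jacobian of its restriction to $S^j\times\mathbb R^p$. For every $\varepsilon>0$,*

$$\int_{S^j\times\mathbb R^p}\frac{\varepsilon\operatorname{Jac}g}{(\varepsilon^2+\|g\|^2)^{(N+1)/2}}\le\binom Nj|S^N|.$$

*Proof.* The map $F=(\varepsilon,g)$ takes values in a finite-dimensional space, which we may enlarge to have dimension greater than $N$. Put $f=F/\|F\|$. The derivatives $\partial_1F,\dots,\partial_NF$ along an orthonormal frame have zero first coordinate. Hence $F$ is at distance at least $\varepsilon$ from their span, and

$$\operatorname{Jac}f=\frac{\operatorname{vol}(F,\partial_1F,\dots,\partial_NF)}{\|F\|^{N+1}}\ge\frac{\varepsilon\operatorname{Jac}g}{\|F\|^{N+1}}.$$

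A non-degenerate zero of $\Pi f$ is a non-degenerate solution of the system $|t|^2=1$, $\Pi F(t,\lambda)=0$. This system has one equation of bidegree $(2,0)$ and $N$ of bidegree at most $(1,1)$. The coefficient of $a^{j+1}b^p$ in $2a(a+b)^N$ is $2\binom Nj$. The claim follows from (F4) and (F5). ∎

*Averaging over a Gaussian family.*

**Proposition 3.** *Let $J=\operatorname{vol}(Z_1,\dots,Z_p)$. For every $\varepsilon>0$,*

$$\int_{\mathbb R^p}\Big(\frac2\pi\,\tau_{N-1}(G(\lambda))\Big)^{j/2}\,\mathbb E\Big[\frac{\varepsilon J}{(\varepsilon^2+\|G(\lambda)\|^2)^{(N+1)/2}}\Big]\,d\lambda\le\binom Nj a_{p,j}.\tag{5}$$

*Proof.* Let $G_0,\dots,G_j$ be independent copies of the random affine map $G-\mathbb EG$. Apply Lemma 2 to

$$g(t,\lambda)=\mathbb EG(\lambda)+\sum_{a=0}^jt_aG_a(\lambda)$$

and take expectations. The law of $(G_0,\dots,G_j)$ is invariant under rotations of $\mathbb R^{j+1}$, so the expected integrand does not depend on $t$. We compute it at $t=(1,0,\dots,0)$. There $g(t,\cdot)$ can be identified with $G$, and the derivatives along the sphere are $G_1(\lambda),\dots,G_j(\lambda)$, which are independent of $G$. Thus

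$$\operatorname{Jac}g=J\prod_{a=1}^j\|Q_aG_a(\lambda)\|,$$

where $Q_a$ projects onto the orthogonal complement of $Z_1,\dots,Z_p,G_1(\lambda),\dots,G_{a-1}(\lambda)$.

Note that $Q_a\in\mathcal Q_{N-1}$. By (F1) and (2), the conditional mean of the $a$-th factor given $G,G_1,\dots,G_{a-1}$ is at least $(\frac2\pi\tau_{N-1}(G(\lambda)))^{1/2}$. Integrating out $G_j,\dots,G_1$ in this order, and dividing by $|S^j|$, gives (5). ∎

*Proof of Theorem 1.* Suppose first that $J>0$ almost surely. Then $J\,d\lambda$ is the area element of the plane $G(\mathbb R^p)$, which lies at distance $\Delta$ from the origin. Therefore

$$\int_{\mathbb R^p}\frac{J\,d\lambda}{(\varepsilon^2+\|G(\lambda)\|^2)^{(N+1)/2}}=\frac{a_{p,j}}{(\varepsilon^2+\Delta^2)^{(j+1)/2}}.$$

Since $N-1=r$, inequality (5) yields

$$\mathbb E\Big[\frac{\varepsilon}{(\varepsilon^2+\Delta^2)^{(j+1)/2}}\Big]\le\binom Nj\Big(\frac\pi{2T_r}\Big)^{j/2}.$$

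On $\{\Delta\le\varepsilon\}$ the variable on the left is at least $2^{-(j+1)/2}\varepsilon^{-j}$. Now (3) follows from $\binom Nj\le(eN/j)^j$ and $e\sqrt{2\pi}<7$.

In general, work in $\mathcal H\oplus\mathbb R^p$ and replace $G(\lambda)$ by $(G(\lambda),\eta\lambda)$, with $\eta>0$. This makes $J$ positive and leaves $T_r$ unchanged. The new distance decreases to $\Delta$ as $\eta\downarrow0$. So the bound holds for $\mathbb P(\Delta<\varepsilon)$, and then for $\mathbb P(\Delta\le\varepsilon)$ by continuity of the right-hand side.

Finally, put $b=j\sqrt{T_r}/(7N)$. If $b>0$, then (3) gives $\mathbb E\Delta^2\ge\int_0^b2\varepsilon(1-\varepsilon/b)\,d\varepsilon=b^2/3$, which is (4). ∎

*Least singular values.* We record a consequence of independent interest.

**Corollary 4.** *Let $M:\mathbb R^n\to\mathcal H$, $n\ge2$, have jointly Gaussian columns with arbitrary means, and let $\sigma=\min_{|v|=1}\|Mv\|$. Let $j\ge1$ and assume that $T=\inf_{|v|=1}\tau_{n+j-2}(Mv)>0$. Then*

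$$\mathbb P(\sigma\le\varepsilon)\le\Big(52\Big(\frac{n+j-1}j\Big)^{3/2}\frac\varepsilon{\sqrt T}\Big)^j.$$

*In particular, let $M$ be a $K\times n$ matrix with $\operatorname{Var}(u^TMv)\ge1$ for all unit vectors $u,v$. If $K=n$, then $\mathbb P(\sigma\le\varepsilon)\le52\,n^{3/2}\varepsilon$. If $K\ge4n$, then $\mathbb P(\sigma\le\varepsilon\sqrt K)\le(208\,\varepsilon)^n$.*

*Proof.* Let $\xi$ be an independent standard Gaussian vector in $\mathbb R^n$, and put $\Delta_\xi=\min\{\|Mv\|:\langle\xi,v\rangle=1\}$. Given $M$, let $v_*$ be a unit vector attaining $\sigma$. With conditional probability at least $e^{-2j}$ we have $|\langle\xi,v_*\rangle|\ge\sqrt j$, and then $\Delta_\xi\le\sigma/\sqrt j$. Hence

$$\mathbb P(\sigma\le\varepsilon)\le e^{2j}\,\mathbb P(\Delta_\xi\le\varepsilon/\sqrt j).$$

Given $\xi$, Theorem 1 applies to $\Delta_\xi$ with $p=n-1$ and $T_r\ge T/|\xi|^2$. It remains to use $\mathbb E|\xi|^j\le(n+j-1)^{j/2}$ and $7e^2<52$. The two special cases correspond to $j=1$, $T\ge1$ and to $j=n$, $T\ge K/2$. ∎

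## 5. A lower bound with no multiplicative loss

Inequality (4) would still allow data-dependent weights to divide the error by a constant. This is a large effect when the error is spread over many directions. The next result excludes it.

**Theorem 5.** *There is an absolute integer $\kappa$ such that, for every $p\ge1$ and all jointly Gaussian vectors $Y,Z_1,\dots,Z_p$ in a real separable Hilbert space,*

$$\mathbb E\,\min_\lambda\|Y-Z\lambda\|^2\ \ge\ \inf_\lambda\tau_{\kappa p}(Y-Z\lambda).$$

We first show that a Gaussian vector has a small projection onto a random span, provided that its eigenvalues and its correlations with the span are small. We then apply this to the tail of a nearly optimal residual, and use Theorem 1 on the remaining part. At a suitable rank, the gain from the second step covers the loss from the first.

*Projection onto a correlated span.*

**Lemma 6.** *Let $U,W_1,\dots,W_q$ be centred and jointly Gaussian, and put $\nu=5q$ and $Wv=\sum_iv_iW_i$. Assume that, for some $\beta>0$,*

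*(i) $\|\operatorname{Cov}U\|_{\rm op}\le\beta/q$;*

*(ii) $(\mathbb E\langle U,QWv\rangle)^2\le\beta\,\mathbb E\|QWv\|^2$ for all $v\in\mathbb R^q$ and $Q\in\mathcal Q_\nu$.*

*Then the projection $P$ onto the span of $W_1,\dots,W_q$ satisfies $\mathbb E\|PU\|^2\le C_1\beta$, with $C_1$ absolute.*

*Proof.* Fix $\eta>0$. Define $\tilde Wv=(Wv,\eta v)\in\mathcal H\oplus\mathbb R^q$, and let $J>0$ be the volume of the columns of $\tilde W$. Let $\pi_\eta$ be the length of the projection of $(U,0)$ onto the range of $\tilde W$, so that

$$\pi_\eta^2=\sup_{v\ne0}\frac{\langle U,Wv\rangle^2}{\|Wv\|^2+\eta^2|v|^2}\ \uparrow\ \|PU\|^2\qquad(\eta\downarrow0).$$

On $\Omega\times\mathbb R^q$ consider the probability measure

$$d\tilde{\mathbb P}=(2\pi)^{-q/2}J\,e^{-\|\tilde Wv\|^2/2}\,d\mathbb P\,dv.$$

Its first marginal is $\mathbb P$. Given $\omega$, the vector $\tilde Wv$ is standard Gaussian in the range of $\tilde W$, so $S=\langle U,Wv\rangle$ is $N(0,\pi_\eta^2)$. Consequently

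$$\tilde{\mathbb E}S^{2q}=(2q-1)!!\;\mathbb E\pi_\eta^{2q}\ge(q/e)^q\,\mathbb E\pi_\eta^{2q}.\tag{6}$$

We bound the left-hand side by conditioning on $v$ instead. Put $\theta=\beta/q$ and $L(v)=q+\tau_\nu(Wv)$.

*Step 1: the law of $v$.* Apply Proposition 3 with $Y=0$, $Z=\tilde W$, $p=q$ and $j=4q$, so that $N=\nu$. Take $\varepsilon^2=\nu+1$. For $x\ge0$ we then have $e^{-x/2}\le\varepsilon^{\nu+1}(\varepsilon^2+x)^{-(\nu+1)/2}$. Since $\tau_\nu(Wv)\le\tau_{\nu-1}(\tilde Wv)$, we obtain

$$\tilde{\mathbb E}\,\tau_\nu(Wv)^{2q}\le(2\pi)^{-q/2}\Big(\frac\pi2\Big)^{2q}\binom{5q}q(5q+1)^{5q/2}\,a_{q,4q}.$$

Stirling's formula gives $a_{q,4q}\le(C/q)^{q/2}$. Hence

$$\tilde{\mathbb E}L(v)^{2q}\le(Cq)^{2q}.\tag{7}$$

*Step 2: the mean of $S$ under a tilted law.* Fix $v$, and abbreviate $L=L(v)$ and $\tau=\tau_\nu(Wv)$. Let $\mathbb P_v$ be the probability proportional to $e^{-\|Wv\|^2/2}d\mathbb P$. Let $c_1\ge c_2\ge\dots$ be the positive eigenvalues of $\operatorname{Cov}(Wv)$. Denote by $w_k$ and $u_k$ the coordinates of $Wv$ and $U$ along the corresponding eigenvectors. Put $b_k=\mathbb E\,u_kw_k$. This sequence is summable, and $|b_k|\le\sqrt{\theta c_k}$ by (i).

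Under $\mathbb P_v$ the $w_k$ remain independent centred Gaussians, now with variances $c_k/(1+c_k)$. The conditional law of $(U,W)$ given $Wv$ is unchanged. It follows that $(U,W)$ is still centred Gaussian, that the covariance of $U$ does not increase, and that $\mathbb E_v\,u_kw_k=b_k/(1+c_k)$. Thus

$$\mathbb E_vS=\sum_{k\le\nu}\frac{b_k}{1+c_k}+\sum_{k>\nu}b_k-\sum_{k>\nu}\frac{b_kc_k}{1+c_k}.$$

For the middle sum we use (ii), with $Q$ removing the first $\nu$ eigenvectors. For the other two we use $\sqrt c/(1+c)\le1/2$. This gives

$$|\mathbb E_vS|\le\sqrt\theta\,\Big(\frac\nu2+\sqrt{q\tau}+\frac\tau2\Big)\le3\sqrt\theta\,L.$$

*Step 3: fluctuations.* Under $\mathbb P_v$ write $U=A\xi$ and $Wv=B\xi$, where $\xi$ is a standard Gaussian sequence and $A,B$ are Hilbert–Schmidt. By Step 2,

$$\|A\|_{\rm op}\le\sqrt\theta,\qquad\|B\|_{\rm op}\le1,\qquad\|B\|_{HS}^2\le\nu+\tau\le5L.$$

Diagonalizing the symmetric part of $A^*B$ shows that $S-\mathbb E_vS$ has the form in (F3), with $\|\gamma\|_2^2\le5\theta L$ and $\|\gamma\|_\infty\le\sqrt\theta$. As $q\le L$, we conclude that $\|S\|_{L^{4q}(\mathbb P_v)}\le C\sqrt\theta L$.

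Under $\tilde{\mathbb P}$, the conditional law given $v$ is proportional to $J\,d\mathbb P_v$. Moreover, $J$ is the norm of the exterior product of the columns of $\tilde W$, a polynomial of degree at most $q$. By Cauchy–Schwarz and (F2),

$$\tilde{\mathbb E}[S^{2q}\mid v]=\frac{\mathbb E_v[JS^{2q}]}{\mathbb E_vJ}\le3^q(\mathbb E_vS^{4q})^{1/2}\le(C\theta L^2)^q.$$

Together with (6) and (7), this gives $\mathbb E\pi_\eta^{2q}\le(C\theta q)^q=(C\beta)^q$. Jensen's inequality and monotone convergence complete the proof. ∎

We now prove Theorem 5, assuming at first that all vectors are centred.

*Splitting a nearly optimal residual.* Put $q=p+1$ and $\nu=5q$. Fix an integer $k\ge0$ and a number $D>T_k-T_{k+2\nu}$. Choose $\lambda_0$ with $\tau_k(G(\lambda_0))\le T_{k+2\nu}+D$. Let $Q_0\in\mathcal Q_{k+\nu}$ remove the first $k+\nu$ principal components of $G(\lambda_0)$, and set

$$U=Q_0G(\lambda_0),\qquad u=\mathbb E\|U\|^2=\tau_{k+\nu}(G(\lambda_0)).$$

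Then

$$T_{k+2\nu}\le u\le T_{k+2\nu}+D,\qquad \nu\,\|\operatorname{Cov}U\|_{\rm op}\le\tau_k(G(\lambda_0))-u\le D.\tag{8}$$

Take $W_i=Z_i$ for $i\le p$, and $W_q=Y-U$. We claim that Lemma 6 applies with $\beta=4D$. Condition (i) follows from (8).

To check (ii), fix $v\in\mathbb R^q$ and $Q\in\mathcal Q_\nu$. Let $Q'\in\mathcal Q_{k+2\nu}$ project onto the intersection of the ranges of $Q$ and $Q_0$. Then $Q_0-Q'$ is a projection of rank at most $\nu$, and

$$\langle U,QWv\rangle=\langle Q'U,Q'Wv\rangle+\langle(Q_0-Q')U,QWv\rangle.\tag{9}$$

By (8), $\mathbb E\|(Q_0-Q')U\|^2\le D$. So the mean of the last term is at most $(D\,\mathbb E\|QWv\|^2)^{1/2}$ in absolute value.

Next, $W_q=(I-Q_0)G(\lambda_0)+Z\lambda_0$, so that $Q'Wv=Q'Z\lambda'$ for some deterministic $\lambda'$. For every real $s$, (2) and (8) give

$$\mathbb E\|Q'U-sQ'Wv\|^2=\mathbb E\|Q'G(\lambda_0+s\lambda')\|^2\ge T_{k+2\nu}\ge\mathbb E\|Q'U\|^2-D.$$

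Taking the discriminant in $s$,

$$(\mathbb E\langle Q'U,Q'Wv\rangle)^2\le D\,\mathbb E\|Q'Wv\|^2\le D\,\mathbb E\|QWv\|^2.$$

By (9), condition (ii) holds with $\beta=4D$. Therefore $\mathbb E\|PU\|^2\le4C_1D$.

*The remaining part.* Write $G(\lambda)=U+V(\lambda)$, where $V(\lambda)=W_q-Z\lambda$ lies in the span of the $W_i$. For every $\lambda$,

$$\|G(\lambda)\|^2=\|U\|^2+2\langle PU,V(\lambda)\rangle+\|V(\lambda)\|^2\ge\|U\|^2-2\|PU\|^2+\tfrac12\|V(\lambda)\|^2.$$

Minimize over $\lambda$, take expectations, and apply (4) to $V$ with $j=p$. Since $2p-1\le\nu$,

$$\mathbb E\Delta^2\ge u-8C_1D+\frac1{1176}\inf_\lambda\tau_\nu(V(\lambda)).\tag{10}$$

On the other hand, for every $\lambda$ and $Q\in\mathcal Q_\nu$, condition (ii) gives

$$T_\nu\le\mathbb E\|QU+QV(\lambda)\|^2\le u+4D+2\,\mathbb E\|QV(\lambda)\|^2.$$

So the infimum in (10) is at least $(T_\nu-u-4D)/2$. Put $c=1/2352$ and $C_2=8C_1+1$. Using $u\ge T_{k+2\nu}$ and letting $D$ decrease to $T_k-T_{k+2\nu}$, we find that for every $k$

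$$\mathbb E\Delta^2\ge(1-c)\,T_{k+2\nu}+c\,T_\nu-C_2\,(T_k-T_{k+2\nu}).\tag{11}$$

*Choice of the rank.* Let $\ell=\lceil C_2/c\rceil$ and $r=(2\ell+1)\nu$. The $\ell$ differences $T_k-T_{k+2\nu}$, for $k=\nu,3\nu,\dots,(2\ell-1)\nu$, add up to $T_\nu-T_r$. Applying (11) to the smallest one,

$$\mathbb E\Delta^2\ge(1-c)\,T_r+c\,T_\nu-c\,(T_\nu-T_r)=T_r.$$

*Non-zero means.* Project all vectors onto the orthogonal complement of their $p+1$ means. This centres them and does not increase $\Delta$. By (2), the value of $T_r$ after projection is at least the original $T_{r+p+1}$. Since $r+p+1=(10\ell+6)(p+1)$, Theorem 5 holds with $\kappa=20\ell+12$. ∎

## 6. Between Trace-Kriging and Operatorial Kriging

### *6.1. A lower bound for adaptive scalar predictors*

We return to the setting of Section 2. Let $F$ be a fixed finite-dimensional subspace of $\mathcal H$, with projection $P_F$. Let $\lambda_i^F$ be Ordinary Trace-Kriging weights for the field $(I-P_F)\mathcal X_s$, that is, deterministic weights of sum one that minimize its mean squared prediction error. The predictor

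$$\mathcal X^F=P_F\mathcal X^*+(I-P_F)\sum_{i=1}^n\lambda_i^F\mathcal X_{s_i}$$

is linear and unbiased. Put $\mathcal R_r=\inf_{\dim F\le r}\mathcal R(\mathcal X^F)$. The sequence $\mathcal R_r$ decreases from the risk $\mathcal R_0$ of Trace-Kriging to $\mathcal R^*$.

**Theorem 7.** *For every Gaussian field with constant mean in a real separable Hilbert space, every choice of $n\ge2$ sites and of $s_0$, and every adaptive scalar predictor $\hat{\mathcal X}$,*

$$\mathcal R(\hat{\mathcal X})\ge\mathcal R_{\kappa(n-1)}.$$

*Moreover, for every integer $r\ge n-1$,*

$$\mathcal R(\hat{\mathcal X})-\mathcal R^*\ge\frac1{147}\Big(1-\frac{n-1}{r+1}\Big)^2(\mathcal R_r-\mathcal R^*).$$

*Proof.* Take $p=n-1$, $Y=\mathcal X^*-\mathcal X_{s_1}$, and the contrasts as $Z_i$. By (1), $\mathcal R(\hat{\mathcal X})\ge\mathcal R^*+\mathbb E\Delta^2$.

The orthogonality behind (1) persists after applying $I-P_F$. Hence the weights $\lambda^F$ also minimize $\mathbb E\|(I-P_F)(\mathcal X^*-\sum_i\lambda_i\mathcal X_{s_i})\|^2$, and

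$$\mathcal R(\mathcal X^F)=\mathcal R^*+\min_\lambda\mathbb E\|(I-P_F)G(\lambda)\|^2.$$

By (2), $\mathcal R_r=\mathcal R^*+T_r$. The two claims are now Theorem 5 and (4). ∎

The weights constructed by Menafoglio and Petris (2016) need not sum to one. Such weights are covered by Theorems 1 and 5 with $p=n$, $Y=\mathcal X^*$ and $Z_i=\mathcal X_{s_i}$. In that case $\Delta$ is the distance from $\mathcal X^*$ to its best approximation in the span of the observations.

### *6.2. Sharpness of the ranks and exponents*

*The order $n$ in Theorem 7.* Let $n\ge3$. Take a field in $\mathbb R^{n-1}$ with independent non-degenerate components whose Ordinary Kriging weight vectors are pairwise distinct. The contrasts span the space almost surely, so an adaptive scalar predictor attains $\mathcal R^*$. The covariance of $G(\lambda)$ is diagonal, and its entries are strictly convex quadratic functions of $\lambda$ that vanish at distinct points. The sum of any two is therefore bounded away from zero, and $\mathcal R_{n-3}>\mathcal R^*$. So $\kappa(n-1)$ cannot be replaced by $n-3$.

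*The threshold and the exponent in Theorem 1.* Let $Y,Z_1,\dots,Z_p$ be independent standard Gaussian vectors in $\mathbb R^K$, $K\ge p$. Then $\Delta^2$ is $\chi^2_{K-p}$ and $T_r=(K-r)_+$. For $K=p$ we have $\Delta=0$ and $T_{p-1}=1$, so no positive bound holds at rank $p-1$. For $K=p+j$ the probability $\mathbb P(\Delta\le\varepsilon)$ has order $\varepsilon^j$, so the exponent in (3) is optimal.

*The rank in Theorem 5 must be at least $2p$.* Let $A_0,\dots,A_p$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $K=(p+1)d$. Take $Y=(A_0,\dots,A_p)$, and let $Z_i$ have blocks $-A_0$ in position $0$, $A_i$ in position $i$, and zero elsewhere. Then $G(\lambda)=(x_0A_0,\dots,x_pA_p)$, where $x$ ranges over the hyperplane $\sum_ax_a=p+1$. Writing $t=|x-(1,\dots,1)|$, we have for $r<d$

$$T_r\ge\min_{t\ge0}\{K+dt^2-r(1+t)^2\}=K-\frac{rd}{d-r}.$$

On the other hand, $\Delta^2=(p+1)^2/\sum_a\|A_a\|^{-2}$. Put $\|A_a\|^2=d(1+\zeta_a)$, and let $\bar\zeta$ be the average of the $\zeta_a$. As $d\to\infty$, a Taylor expansion gives

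$$0\le\|Y\|^2-\Delta^2=d\sum_a(\zeta_a-\bar\zeta)^2+o_{\mathbb P}(1),$$

which converges in law to $2\chi^2_p$. By Fatou's lemma, $\mathbb E\Delta^2\le K-2p+o(1)$. Thus $\mathbb E\Delta^2<T_{2p-1}$ for large $d$.

### *6.3. Failure in dimension $n+1$*

The condition $K\le n$ of Menafoglio and Petris (2016) cannot be relaxed by one dimension, even if one asks only for an approximation.

**Proposition 8.** *For every $n\ge2$ and $\gamma>0$ there are a centred stationary Gaussian field on $\mathbb R$, valued in $\mathbb R^{n+1}$, and distinct sites $s_0,\dots,s_n$ with invertible joint covariance, such that*

$$\mathcal R^*\le\gamma\,\mathbb E\|\mathcal X_{s_0}\|^2,\qquad\mathbb E\min_{\lambda\in\mathbb R^n}\Big\|\mathcal X_{s_0}-\sum_i\lambda_i\mathcal X_{s_i}\Big\|^2\ge(1-\gamma)\,\mathbb E\|\mathcal X_{s_0}\|^2.$$

*Proof.* Let $\Theta_s$ be the rotation of $\mathbb R^2$ by the angle $s$, and let $A$ be standard Gaussian in $\mathbb R^2$. Let $O_s\in\mathbb R^2$ and $O'_s\in\mathbb R^{n-1}$ be centred Gaussian processes with covariance $e^{-|h|}I$. Take $A,O,O'$ independent, and set

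$$\mathcal X_s=(\Theta_sA+\delta^2O_s,\ \eta O'_s),\qquad s_0=\pi/2,\qquad s_i=i\delta.$$

The covariance is invertible at distinct sites. We fix $\eta>0$ and let $\delta\downarrow0$, so that $\mathbb E\|\mathcal X_{s_0}\|^2\to2+(n-1)\eta^2$.

Start from $\mathcal X_{s_1}$, and add to its first block the matrix $(\Theta_{s_0}-\Theta_\delta)(\Theta_{2\delta}-\Theta_\delta)^{-1}$ applied to the first block of $\mathcal X_{s_2}-\mathcal X_{s_1}$. This predictor is linear and unbiased, and its error in the first block is $O(\delta)$ in $L^2$. Hence $\limsup\mathcal R^*\le2(n-1)\eta^2$.

The span of the data is generated by $\mathcal X_{s_1}$ and the vectors $(\mathcal X_{s_{i+1}}-\mathcal X_{s_i})/\sqrt{2\delta}$. Jointly with $\mathcal X_{s_0}$, these converge in law to $(A,\eta O'_0)$ and $(0,\eta\xi_i)$, where $\xi_1,\dots,\xi_{n-1}$ are independent standard Gaussian vectors. The limits are almost surely linearly independent and span $\mathbb RA\oplus\mathbb R^{n-1}$. As $\Theta_{\pi/2}A$ is orthogonal to $A$, the distance from $\mathcal X_{s_0}$ to the span converges in law to $\|A\|$. By Fatou's lemma, its mean square has lower limit at least $2$. It suffices to choose $\eta$ small, and then $\delta$ small. ∎

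## 7. Discussion: consequences for applications

Theorem 7 applies to every measurable prediction rule that commutes with the affine isometries of $\mathcal H$. Indeed, the reflection in the affine hull of the observations fixes the data. It must therefore fix the prediction, which then lies in that hull. However carefully such a rule estimates cross-covariances from the $n$ observations, its risk is at least $\mathcal R_{\kappa(n-1)}$. Going below this value requires structure beyond the inner product, such as a preferred basis, a physical model or further observations.

The bound is explicit in simple models. Let $\mathcal X_s=(\sigma_k\xi^{(k)}_s)_{k\ge1}$, where the $\xi^{(k)}$ are independent copies of a finite-dimensional Gaussian field with zero mean, and $(\sigma_k)$ is positive, non-increasing and square-summable. The covariance of $G(\lambda)$ then has the form $\operatorname{diag}(\sigma_k^2)\otimes\Sigma(\lambda)$. Its $r$ largest eigenvalues can be found in the first $r$ blocks. Theorem 7 therefore gives

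$$\mathcal R(\hat{\mathcal X})-\mathcal R^*\ge\frac{\sum_{k>\kappa(n-1)}\sigma_k^2}{\sum_{k\ge1}\sigma_k^2}\,(\mathcal R_0-\mathcal R^*).$$

When the variance is spread over many more than $n$ blocks, almost the whole gap between Trace-Kriging and Operatorial Kriging remains, whatever the weights.

## 8. Conclusion and open questions

1. For Gaussian fields with constant mean, adaptive scalar weights gain no more over Trace-Kriging than Operatorial Kriging on $O(n)$ fixed directions does. This holds for each covariance and each design, and the order $n$ is optimal.

2. The distance from a Gaussian vector to the span of $p$ jointly Gaussian vectors obeys a small-ball bound with optimal rank threshold and optimal exponent, and with no dependence on norms or condition numbers.

3. Our proof gives a large value of $\kappa$, while the examples show only that $\kappa\ge2$. We do not know whether $\kappa=2$ suffices, or whether the factor $(j/(p+j))^2$ in (4) can be replaced by an absolute constant.
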